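# Projection-Free Finite-Sum Multi-Level Optimization: Tight High-Accuracy Rates for Matrix-Free Methods and a Quadratic Memory Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of depth in non-convex constrained multi-level optimization. The objective composes $K$ levels, each an average of $n$ smooth maps. The levels are normalized to be $1$-Lipschitz, the component Jacobians and their transposes are bounded by $\kappa$ in mean square, the mean-square smoothness constants sum to $L$, and the initial gap is $\Delta$. Let $\chi^2=1+K(\kappa^2-1)$. For small $\epsilon$, we give a projection-free method that finds an $\epsilon$-stationary point with
$$\mathcal O\big(K\min\{n,\chi\sqrt n\}\,L\Delta\,\epsilon^{-2}\big)$$
component evaluations and vector-Jacobian products, while storing $\mathcal O(K)$ vectors. We prove a matching lower bound for all randomized algorithms that access Jacobians through products. It holds for $K\ge2$, $L\Delta\le1$, small $\epsilon$, and sufficiently large width and diameter. The same lower bound holds when the oracle returns whole Jacobians, provided that the number of stored bits is subquadratic in the width. The memory restriction cannot be dropped: by storing Jacobians, we obtain $\mathcal O(\sqrt{Kn}\,L\Delta\epsilon^{-2})$ for small $\epsilon$. In this regime, once $K(\kappa^2-1)\ge n$, sampling cannot beat full-batch backpropagation by more than a constant factor unless quadratic memory is used.

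## 1 Introduction

We consider the constrained finite-sum multi-level problem
$$\min_{x\in\mathcal X}F(x)=f_K\circ\cdots\circ f_1(x),\qquad f_i=\frac1n\sum_{j=1}^nf_{ij},\tag{1}$$
where the maps $f_{ij}:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$ are continuously differentiable, $d_K=1$, and $\mathcal X$ is compact and convex with diameter $D$. We write $N=Kn$ for the number of components and $W=\max_id_i$ for the width. Such objectives arise in risk-averse portfolio selection, policy evaluation and meta-learning.

A projection-free method accesses $\mathcal X$ through a Linear Minimization Oracle (LMO) and the components through a Stochastic First-order Oracle (SFO). We distinguish two forms of the SFO:

- The *Jacobian oracle* maps $(i,j,u)$ to $f_{ij}(u)$ and the $d_i\times d_{i-1}$ matrix $\nabla f_{ij}(u)$.
- The *product oracle* maps $(i,j,u,v,w)$ to $f_{ij}(u)$, $\nabla f_{ij}(u)v$ and $\nabla f_{ij}(u)^\top w$. Automatic differentiation supplies these at the price of a few evaluations. We call an algorithm *matrix-free* if it uses only this oracle.

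For an $L$-smooth objective, stationarity is measured by the Frank-Wolfe gap or by the norm of the gradient mapping:
$$\mathcal F(x)=\max_{\hat x\in\mathcal X}\langle\nabla F(x),x-\hat x\rangle,\qquad \mathcal G(x)=L\big\|x-\Pi_{\mathcal X}\big(x-\nabla F(x)/L\big)\big\|.$$
Our targets are $\mathbb E\mathcal F\le\epsilon D$ and $\mathbb E\mathcal G\le\epsilon$, so that $\epsilon$ has the units of a gradient in both cases. Note that $\mathcal G$ is not squared.

The PMVR method of Jiang et al. (2024), and its finite-sum version (Jiang et al., 2026), attain single-level rates when $K$ is a constant. PMVR also differs from its predecessors in that it tracks the overall gradient instead of a Jacobian matrix for each level. This leaves two questions. First, what does depth really cost? The constants in the 2024 analysis grow exponentially with $K$, even when all components are non-expansive. The polynomial bound of Zhang and Xiao (2021), which uses Jacobian matrices, carries a factor $K^4$. Second, is anything lost by giving up these matrices?

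We answer both questions at high accuracy. With the constants of Section 3.1, define
$$\chi=\sqrt{1+K(\kappa^2-1)},\qquad m=\max\{1,\sqrt n/\chi\},\qquad\text{so that}\quad N/m=K\min\{n,\chi\sqrt n\}.\tag{2}$$
Full-batch backpropagation spends order $N$ calls per step, and $m$ turns out to be the factor that sampling can save. Our contributions are as follows.

1. We develop a matrix-free, projection-free method with SFO complexity $\mathcal O(N+(N/m)L\Delta\epsilon^{-2})$ for $\epsilon\le\min\{1/m,LD\}$, under both criteria (Theorems 1, 2).
2. We prove a matching lower bound for randomized matrix-free algorithms (Theorem 4). It requires $K\ge2$, $m\epsilon^2\lesssim L\Delta\le m$, $LD^2\gtrsim m\Delta$ and large width. When also $L\Delta\le1$, our number of sequential oracle rounds is optimal as well (Theorem 6).
3. Under the conditions of Theorem 4, the lower bound extends to the Jacobian oracle for algorithms with $o(W^2)$ bits of memory (Theorem 5). With stored Jacobians and $\epsilon\le1/N$, the cost per step falls to $\mathcal O(\sqrt N)$ (Theorem 3). The gap can be as large as $N$ versus $\sqrt N$.

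**Table 1.** SFO complexities for problem (1). Earlier bounds are shown as reported, with problem constants suppressed. Our upper bounds also assume $\epsilon\le LD$.

| Result | Algorithms | Restrictions | SFO |
|---|---|---|---|
| Zhang and Xiao (2021) | stored Jacobians | Lipschitz components | $\mathcal O(N+K^4\sqrt N\epsilon^{-2})$ |
| Jiang et al. (2026) | projection-free | $K$ constant | $\mathcal O(\sqrt n\epsilon^{-2})$ |
| **Theorems 1, 2** | matrix-free | $\epsilon\le1/m$ | $\mathcal O(N+\frac Nm L\Delta\epsilon^{-2})$ |
| **Theorem 4** | all matrix-free | (6), large $W$ | $\Omega(\frac Nm L\Delta\epsilon^{-2})$ |
| **Theorem 5** | all with $o(W^2)$ bits | (6), large $W$ | $\Omega(\frac Nm L\Delta\epsilon^{-2})$ |
| **Theorem 3** | stored Jacobians | $\epsilon\le1/N$ | $\mathcal O(N+\sqrt N L\Delta\epsilon^{-2})$ |

## 2 Related Work

We review multi-level methods, projection-free methods, and lower bounds in turn.

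### 2.1 Multi-Level Compositional Optimization

Yang et al. (2019) obtained rates whose exponent deteriorates with $K$. Chen et al. (2021) and Balasubramanian et al. (2022) made the exponent independent of $K$, the latter by linearizing the inner maps. Zhang and Xiao (2021) nested the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018) and combined it with normalized steps. We use both of these devices. Jiang et al. (2022) removed the need for large batches. Bakong et al. (2026) study how the variance of random vector-Jacobian products propagates through one backward pass.

### 2.2 Stochastic Projection-Free Algorithms

Yurtsever et al. (2019) combined SPIDER with Frank-Wolfe steps. Guarantees for the gradient mapping come from solving a quadratic model with an inner Frank-Wolfe loop (Lan and Zhou, 2016; Qu et al., 2018). Xiao et al. (2022) and Jiang et al. (2024, 2026) carried these ideas to multi-level problems. Our outer loops follow this line of work.

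### 2.3 Lower Bounds and Memory

Chains of hidden directions are the standard route to oracle lower bounds (Woodworth and Srebro, 2016; Carmon et al., 2020). For an ordinary sum of $N$ functions, the optimal leading term is $\sqrt NL\Delta\epsilon^{-2}$. Fang et al. (2018) showed this under mean-square smoothness. Peng et al. (2026) proved it under individual smoothness by spreading hidden information over many components, as our construction also does. Conditioning a random matrix on adaptively chosen products is a known tool (Simchowitz et al., 2018; Rangan et al., 2019).

Trade-offs between memory and queries are known for non-smooth convex optimization (Marsden et al., 2022; Blanchard et al., 2023; Chen and Peng, 2023). Our separation concerns smooth non-convex compositions and has a different mechanism: a matrix must be read again whenever a new direction is revealed.

## 3 The Proposed Methods

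We state the assumptions, and then give the algorithms and their guarantees. Matrix norms are operator norms, and $c,C,C_0,C_1$ denote positive absolute constants. Proofs are in the appendix.

### 3.1 Assumptions

**Assumption 1** (Initial gap). The initial point $x_1\in\mathcal X$ satisfies $F(x_1)-\min_{\mathcal X}F\le\Delta$.

**Assumption 2** (Normalized levels). Each $f_i$ is $1$-Lipschitz.

**Assumption 3** (Component size). There is $\kappa\ge1$ such that, for all $i,u,v,w$,
$$\frac1n\sum_j\|\nabla f_{ij}(u)v\|^2\le\kappa^2\|v\|^2,\qquad\frac1n\sum_j\|\nabla f_{ij}(u)^\top w\|^2\le\kappa^2\|w\|^2.$$

**Assumption 4** (Average smoothness). There are $\ell_i>0$ with $\sum_i\ell_i=L$ such that, for all $i,u,u'$,
$$\frac1n\sum_j\|\nabla f_{ij}(u)-\nabla f_{ij}(u')\|^2\le\ell_i^2\|u-u'\|^2.$$

**Remark:** Assumption 2 is a choice of units. If the levels are $L_f$-Lipschitz, replace $f_{ij}(u)$ by $L_f^{-i}f_{ij}(L_f^{i-1}u)$, which divides $F$ by $L_f^K$. If every component is $L_f$-Lipschitz as well, then $\kappa=\chi=1$. Under the assumptions of Jiang et al. (2024), and in their notation, one can take $\kappa^2=\max\{\mathcal L_f^2,\,L_f^2+\sigma_J^2\}/L_f^2$.

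Define the inner values and the adjoints by
$$y^0(x)=x,\quad y^i(x)=f_i(y^{i-1}(x)),\qquad\lambda^K(x)=1,\quad\lambda^{i-1}(x)=\nabla f_i(y^{i-1}(x))^\top\lambda^i(x).$$
Then $\lambda^0=\nabla F$, $\|\lambda^i\|\le1$, and each $y^i$ is $1$-Lipschitz. Each $\nabla f_i$ is $\ell_i$-Lipschitz by Jensen's inequality. Changing one Jacobian factor at a time shows that $\nabla y^i$ and $\lambda^i$ are $L$-Lipschitz. In particular, $F$ is $L$-smooth.

### 3.2 Results for Frank-Wolfe Gap

We track every inner value and every adjoint with a recursive estimator. Below, each sum runs over $B$ fresh indices $j$, drawn independently and uniformly from $\{1,\dots,n\}$. Starting from $u_t^0=x_t$, the forward sweep computes, for $i=1,\dots,K$,
$$u_t^i=u_{t-1}^i+\frac1B\sum_j\big[f_{ij}(u_t^{i-1})-f_{ij}(u_{t-1}^{i-1})\big].\tag{3}$$
Starting from $w_t^K=1$, the backward sweep computes, for $i=K,\dots,1$,
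$$w_t^{i-1}=w_{t-1}^{i-1}+\frac1B\sum_j\big[\nabla f_{ij}(u_t^{i-1})^\top w_t^i-\nabla f_{ij}(u_{t-1}^{i-1})^\top w_{t-1}^i\big].\tag{4}$$
We call the resulting method Forward-Backward Variance Reduction (FBVR).

**Algorithm 1 (FBVR).** For $t=1,\dots,T$:

1. If $\tau$ divides $t-1$, compute $u_t^i=y^i(x_t)$ and $w_t^i=\lambda^i(x_t)$ for all $i$, using $2N$ calls. Otherwise apply (3) and (4).
2. Set $v_t=w_t^0/\max\{1,\|w_t^0\|\}$.
3. Compute $z_t\in\arg\min_{z\in\mathcal X}\langle v_t,z\rangle$ and set $x_{t+1}=x_t+(h/D)(z_t-x_t)$.

Return $\bar x$ chosen uniformly from $x_1,\dots,x_T$.

With $C_0$ sufficiently large, the parameters are
$$h=\frac{\epsilon}{8L},\qquad T=\Big\lceil\frac{16L\Delta}{\epsilon^2}\Big\rceil,\qquad\tau=\Big\lceil\min\Big\{m,\frac1{20Lh}\Big\}\Big\rceil,\qquad B=\lceil C_0\chi^2\tau\rceil.\tag{5}$$

**Comparison with the PMVR method:** PMVR multiplies $K$ sampled Jacobians and then averages. FBVR averages at each level, so the factor $\kappa^K$ never appears. Two further observations give the sharp dependence on $K$. First, the variance created at a level is paid for either by $\kappa^2-1$ or by a contraction of the signal, and the contractions telescope along a sweep. Second, between exact passes the errors propagate through nearly fixed matrices. Errors from different levels therefore add in squares.

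**Theorem 1.** *Under Assumptions 1–4, let $0<\epsilon\le\min\{1,LD\}$. FBVR with parameters (5) ensures $\mathbb E\mathcal F(\bar x)\le\epsilon D$. It makes $T$ LMO calls and*
$$\mathcal O\Big(N+\Big(\frac Nm+N\epsilon\Big)\frac{L\Delta}{\epsilon^2}\Big)$$
*calls to the product oracle, in $2KT$ sequential rounds. It stores $\mathcal O(K)$ vectors.*

**Remark:** The term $N\epsilon$ is dominated when $\epsilon\le1/m$. For $\kappa=1$ the bound is then $\mathcal O(K(n+\sqrt nL\Delta\epsilon^{-2}))$, which is $K$ times the single-level rate. If moreover $\ell_i=\mathcal O(1)$, the leading term is $K^{3/2}\sqrt N\Delta\epsilon^{-2}$, to be compared with the first row of Table 1.

### 3.3 Results for Gradient Mapping

Only the update of $x_t$ has to change.

**Algorithm 2 (FBVR-v2).** Replace Step 3 of Algorithm 1 as follows. Starting at $x_t$, run $\lceil4D^2/h^2\rceil$ standard Frank-Wolfe steps on
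$$g_t(z)=\langle v_t,z-x_t\rangle+\tfrac L2\|z-x_t\|^2$$
over $\mathcal X$, and call the result $z_t$. Set $x_{t+1}=x_t+h(z_t-x_t)/\max\{h,\|z_t-x_t\|\}$.

**Theorem 2.** *Under the conditions of Theorem 1, FBVR-v2 ensures $\mathbb E\mathcal G(\bar x)\le\epsilon$. The SFO calls, SFO rounds and storage are as in Theorem 1, and the number of LMO calls is $\mathcal O(TL^2D^2\epsilon^{-2})$.*

**Remark:** After accounting for their squared criterion, the LMO count has the same order in $\epsilon$ as the large-batch result of Jiang et al. (2024).

### 3.4 Results with Stored Jacobians

To see what memory can buy, suppose that the Jacobian oracle is available. At each exact pass, say at the point $x_0$, store the matrices $P_i=\nabla y^i(x_0)$ and set $v=\nabla F(x_0)$. Until the next exact pass, predict the inner values by $\hat y_t^i=y^i(x_0)+P_i(x_t-x_0)$, and update
$$v_t=v_{t-1}+\frac1B\sum_{(i,j)}\frac L{\ell_i}P_{i-1}^\top\big[\nabla f_{ij}(\hat y_t^{i-1})-\nabla f_{ij}(\hat y_{t-1}^{i-1})\big]^\top\lambda^i(x_0).$$
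The sum runs over $B$ independent pairs, where $i$ has probability $\ell_i/L$ and $j$ is uniform. This is single-level SPIDER applied to a local model of $F$.

**Theorem 3.** *Under the conditions of Theorem 1, use this estimator in Algorithm 1 or 2, with $h,T$ as in (5), $\tau=\lceil\min\{\sqrt N,(4Lh)^{-1/2}\}\rceil$ and $B=4\tau$. The respective stationarity guarantee holds with*
$$\mathcal O\big(N+(\sqrt N+N\sqrt\epsilon)L\Delta\epsilon^{-2}\big)$$
*calls to the Jacobian oracle and $\mathcal O(KW^2)$ stored real numbers.*

**Remark:** For $\epsilon\le1/N$, the leading term improves on Theorem 1 by the factor $\min\{\sqrt N,\chi\sqrt K\}$.

## 4 Lower Bounds

Algorithms in this section may be randomized, may query any component at any point, and have unlimited computation. The set $\mathcal X$ is a known ball centered at $x_1=0$, so LMO calls and projections are free. We assume
$$K\ge2,\qquad Cm\epsilon^2\le L\Delta\le m,\qquad LD^2\ge Cm\Delta.\tag{6}$$
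An instance is *admissible* if it satisfies Assumptions 1 and 2, and every component is $\kappa$-Lipschitz with an $(L/K)$-Lipschitz Jacobian. Such an instance also satisfies Assumptions 3 and 4. An algorithm with output $\bar x\in\mathcal X$ *fails* if both $\mathbb E\mathcal F(\bar x)>\epsilon D$ and $\mathbb E\mathcal G(\bar x)>\epsilon$.

**Theorem 4.** *There are absolute constants $c,C$ with the following property. Let $n\ge1$ and $\kappa\ge1$, and assume (6). For all sufficiently large $W$, every algorithm making at most $c(N/m)L\Delta\epsilon^{-2}$ calls to the product oracle fails on some admissible instance of width at most $W$.*

**Remark:** Under (6) and $\epsilon\le1/m$, the matrix-free complexity, taken in the worst case over widths, is therefore
$$\Theta\Big(K\min\Big\{n,\sqrt{n\big(1+K(\kappa^2-1)\big)}\Big\}\frac{L\Delta}{\epsilon^2}\Big).$$
If $K(\kappa^2-1)\ge n$, full-batch backpropagation already attains it.

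Next, we say that an algorithm has *$M$ bits of memory* if its state between calls takes at most $2^M$ values. Each query, and the output, is a function of the state, the call counter and an unlimited random seed. The new state may depend arbitrarily on these and on the entire oracle answer.

**Theorem 5** (Limited Memory). *Assume (6). There is $c'>0$, depending only on $K,n,\kappa,L,\Delta,\epsilon$, such that Theorem 4 also holds for algorithms that use the Jacobian oracle and have at most $c'W^2$ bits of memory.*

**Remark:** Take $L=\Delta=1$, $\kappa=\sqrt2$, $n=K$, a large constant $D$, and $\epsilon\le c/N$. Then $m=1$. Algorithms with $o(W^2)$ bits need $\Omega(N\epsilon^{-2})$ calls, whereas Theorem 3 uses $\mathcal O(\sqrt N\epsilon^{-2})$ calls to the same oracle.

Finally, a *round* is a set of calls that are all chosen before any of them is answered.

**Theorem 6** (Parallel Calls). *Assume (6) with $m$ replaced by $1$, and fix any $P\ge1$. For all sufficiently large $W$, every algorithm using at most $cKL\Delta\epsilon^{-2}$ rounds of at most $P$ product-oracle calls fails on some admissible instance of width at most $W$.*

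**Remark:** Thus no matrix-free pipelining scheme improves the order of the $2KT$ rounds of FBVR in this regime.

The three proofs share one construction. In each stage, the algorithm learns a random direction $\theta$ and can decrease the objective by order $m\epsilon^2/L$ by following it. The next stage opens only near a key made of the vectors $G_{ij}\theta$, where $G_{ij}$ is a random orthogonal matrix held by component $(i,j)$. Products taken before $\theta$ was revealed say almost nothing about $G_{ij}\theta$, and neither does a short summary of $G_{ij}$. Hence a constant fraction of all components must be called again in every stage.

## 5 Conclusion

Under (6) and $\epsilon\le1/m$, we determined the matrix-free complexity of finite-sum multi-level optimization up to an absolute constant, and showed that a projection-free method attains it. Beating it by more than a constant factor requires both stronger access to the Jacobians and memory quadratic in the width.

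The bounds need not match for $\epsilon>1/m$, and we have not treated $L\Delta>m$, small diameters or bounded width. Our lower bounds concern SFO calls and rounds only. The storage bounds for our algorithms count real numbers, while Theorem 5 counts bits.

## A Proof of the Upper Bounds (Theorems 1, 2 and 3)

For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We first bound the total variance created in one sweep.

**Lemma 1.** *Let $\delta_0,\dots,\delta_K$ be square-integrable random vectors generated in order, and let $\mathbb E_k$ condition on everything generated before $\delta_k$. For $k\ge1$, suppose that $\delta_k$ is the average of $B\ge4\chi^2$ conditionally independent copies of $X_k+Y_k$, where*
$$\|\mathbb E_kX_k\|\le\|\delta_{k-1}\|,\qquad\mathbb E_k\|X_k\|^2\le\kappa^2\|\delta_{k-1}\|^2.$$
*Put $a=\|\delta_0\|_{L^2}$ and $b=\sum_k\|Y_k\|_{L^2}$. Then*
$$\max_k\|\delta_k\|_{L^2}\le2a+5b,\qquad\sum_{k=1}^K\mathbb E\|\delta_k-\mathbb E_k\delta_k\|^2\le\frac{C\chi^2(a+b)^2}B.$$

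*Proof.* Let $a_k=\|\delta_k\|_{L^2}$, $\bar a=\max_ka_k$ and $b_k=\|Y_k\|_{L^2}$. Let $U_k=\mathbb E\|\mathbb E_kX_k\|^2$ and $V_k=\mathbb E\|X_k-\mathbb E_kX_k\|^2$. The hypotheses give
$$U_k\le a_{k-1}^2,\qquad U_k+V_k\le\kappa^2a_{k-1}^2,\qquad\mathbb E\|\delta_k-\mathbb E_k\delta_k\|^2\le\frac{2V_k+2b_k^2}B.\tag{7}$$
Splitting $\delta_k$ into its conditional mean and its fluctuation yields
$$a_k^2\le U_k+\frac2BV_k+2b_k\bar a+2b_k^2.\tag{8}$$
By (7),
$$U_k+\frac2BV_k=\Big(1-\frac2B\Big)U_k+\frac2B(U_k+V_k)\le\Big(1+\frac{2(\kappa^2-1)}B\Big)a_{k-1}^2.$$
Since $2K(\kappa^2-1)/B\le1/2$, summing (8) up to the maximizing index gives $\bar a^2\le a^2+\bar a^2/2+2b\bar a+2b^2$. Hence $\bar a\le2b+\sqrt{8b^2+2a^2}\le2a+5b$.

For the second claim, substitute $U_k\le\kappa^2a_{k-1}^2-V_k$ into (8) and use $B\ge4$:
$$\tfrac12V_k\le a_{k-1}^2-a_k^2+(\kappa^2-1)\bar a^2+2b_k\bar a+2b_k^2.$$
The first two terms telescope, so $\sum_kV_k\le C\chi^2(a+b)^2$. The last inequality in (7) finishes the proof. ∎

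Now fix an interval between exact passes and condition on its start. Relabel its iterates as $x_0,\dots,x_{\tau-1}$. Both algorithms satisfy $\|x_t-x_{t-1}\|\le h$, and (5) gives $(\tau-1)Lh\le1/20$.

Let $\zeta_t^i$ and $\tilde\zeta_t^{i-1}$ be the sample averages in (3) and (4), minus their conditional means. In the order of computation, these vectors form a martingale difference sequence. The recursions telescope to
$$e_t^i:=u_t^i-f_i(u_t^{i-1})=\sum_{s=1}^t\zeta_s^i,\qquad\tilde e_t^{i-1}:=w_t^{i-1}-\nabla f_i(u_t^{i-1})^\top w_t^i=\sum_{s=1}^t\tilde\zeta_s^{i-1}.\tag{9}$$

**Lemma 2.** *For $1\le t<\tau$,*
$$\sum_i\mathbb E\|\zeta_t^i\|^2\le\frac{C\chi^2h^2}B,\qquad\sum_i\mathbb E\|\tilde\zeta_t^i\|^2\le\frac{C\chi^2L^2h^2}B.$$

*Proof.* Let $\mathcal H_t$ be the history up to the choice of $x_t$. Apply Lemma 1 conditionally on $\mathcal H_t$, with $\delta_k=u_t^k-u_{t-1}^k$ and $Y_k=0$. Its hypotheses follow from Assumption 2 and from integrating Assumption 3 along a segment. This proves the first bound, and also
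$$\mathbb E\big[\|u_t^i-u_{t-1}^i\|^2\mid\mathcal H_t\big]\le4h^2.\tag{10}$$

For the backward sweep, we show by induction that $\|w_t^i\|_{L^2}\le1+20Lht\le2$ for all $i$. This holds at $t=0$. Split a summand of (4) into
$$X=\nabla f_{ij}(u_t^{i-1})^\top(w_t^i-w_{t-1}^i),\qquad Y=\big[\nabla f_{ij}(u_t^{i-1})-\nabla f_{ij}(u_{t-1}^{i-1})\big]^\top w_{t-1}^i.$$
The vector $w_{t-1}^i$ is $\mathcal H_t$-measurable. Assumption 4, (10) and the induction hypothesis therefore give $\|Y\|_{L^2}\le4\ell_ih$.

Apply Lemma 1 in decreasing order of levels, with $a=0$ and $b\le4Lh$. We obtain $\|w_t^i-w_{t-1}^i\|_{L^2}\le20Lh$, which closes the induction, and we obtain the second bound. ∎

Next, we convert these bounds into a bound on the gradient error.

**Lemma 3.** *For $C_0$ large enough, $\mathbb E\|v_t-\nabla F(x_t)\|^2\le L^2h^2$ for every $t$.*

*Proof.* Fix $t$ and omit it from the notation. Put
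$$A_i=\nabla f_i(y^{i-1}(x_0)),\qquad p_i=\ell_i/L,\qquad r=\|x_t-x_0\|\le\frac1{20L}.$$
The true errors are $\alpha^i=u^i-y^i(x_t)$ and $\beta^i=w^i-\lambda^i(x_t)$. We compare them with the linearized errors
$$\xi^0=0,\quad\xi^i=A_i\xi^{i-1}+e^i,\qquad\tilde\xi^K=0,\quad\tilde\xi^{i-1}=A_i^\top\tilde\xi^i+\tilde e^{i-1}.$$
The matrices $A_i$ are fixed and have norm at most $1$. By (9), orthogonality of martingale differences, and Lemma 2,
$$\mathbb E\|\xi^i\|^2\le\frac{C\tau\chi^2h^2}B,\qquad\mathbb E\|\tilde\xi^i\|^2\le\frac{C\tau\chi^2L^2h^2}B\qquad\text{for all }i.\tag{11}$$
Let $\mu^2=\sum_ip_i\|\xi^{i-1}\|^2$ and $\tilde\mu^2=\sum_ip_i\|\tilde\xi^i\|^2$. By (11) and the choice of $B$, it suffices to prove that on every sample path
$$\|v_t-\nabla F(x_t)\|\le\|\tilde\xi^0\|+\tilde\mu+16L\mu.\tag{12}$$
The left side is at most $2$, so we may assume $L\mu\le1/8$.

*Forward errors.* We have $\alpha^i=A_i\alpha^{i-1}+e^i+R^i$, where smoothness gives
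$$\|R^i\|\le\ell_i(r+\|\alpha^{i-1}\|)\|\alpha^{i-1}\|.$$
We claim that $\|\alpha^k-\xi^k\|\le\mu$ for all $k$. This is clear for $k=0$. If it holds for all indices below $k$, then $\sum_{i\le k}p_i\|\alpha^{i-1}\|^2\le4\mu^2$, and so
$$\|\alpha^k-\xi^k\|\le\sum_{i\le k}\|R^i\|\le L(2r\mu+4\mu^2)\le\mu.$$
The claim follows, and with it $\sum_ip_i\|\alpha^{i-1}\|^2\le4\mu^2$.

*Backward errors.* By (9),
$$\beta^{i-1}=A_i^\top\beta^i+\tilde e^{i-1}+\big[\nabla f_i(u^{i-1})-A_i\big]^\top\beta^i+\big[\nabla f_i(u^{i-1})-\nabla f_i(y^{i-1}(x_t))\big]^\top\lambda^i(x_t).$$
Let $Z=\max_i\|\beta^i-\tilde\xi^i\|$. Unrolling and applying Cauchy–Schwarz,
$$Z\le\sum_i\ell_i\big[(r+\|\alpha^{i-1}\|)\|\beta^i\|+\|\alpha^{i-1}\|\big]\le L(r+2\mu)(\tilde\mu+Z)+2L\mu.$$
Since $L(r+2\mu)\le1/2$, we get $Z\le\tilde\mu+4L\mu$. Finally, $v_t$ is the projection of $w^0$ onto the unit ball, which contains $\nabla F(x_t)$. Thus $\|v_t-\nabla F(x_t)\|\le\|\beta^0\|\le\|\tilde\xi^0\|+Z$, which proves (12). ∎

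We return to the original indexing and write $E_t=\|v_t-\nabla F(x_t)\|$.

**Proof of Theorem 1.** Since $h\le D$, the iterates are feasible. Smoothness and the choice of $z_t$ give
$$F(x_{t+1})\le F(x_t)-\frac hD\mathcal F(x_t)+hE_t+\frac{Lh^2}2.$$
Summing and using Lemma 3, we obtain $\mathbb E\mathcal F(\bar x)/D\le\Delta/(hT)+3Lh/2\le\epsilon$.

The exact passes cost $2N\lceil T/\tau\rceil=\mathcal O(N+TN/m+TN\epsilon)$ calls. Sampled sweeps occur only if $\tau\ge2$. In that case $m=\sqrt n/\chi$ and $\tau\le2m$, so a step costs $4KB=\mathcal O(K\chi^2m)=\mathcal O(N/m)$ calls. In each sweep, the calls to one level form one round. ∎

**Proof of Theorem 2.** For an $L$-smooth convex function, $J$ Frank-Wolfe steps with step sizes $2/(k+2)$, $k=0,\dots,J-1$, give suboptimality at most $2LD^2/(J+2)$ (Jaggi, 2013, Theorem 1). Hence $g_t(z_t)\le\min_{\mathcal X}g_t+Lh^2/2$.

Let $s=\|\Pi_{\mathcal X}(x_t-v_t/L)-x_t\|$ and $r=\max\{h,\|z_t-x_t\|\}$. Strong convexity and $g_t(x_t)=0$ give $\min_{\mathcal X}g_t\le-Ls^2/2$. As $\|z_t-x_t\|^2\ge r^2-h^2$,
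$$\langle v_t,z_t-x_t\rangle\le-\tfrac L2(r^2+s^2)+Lh^2\le-Lrs+Lh^2.$$
Multiply by $h/r\le1$, and use smoothness together with $\mathcal G(x_t)\le Ls+E_t$:
$$F(x_{t+1})\le F(x_t)-h\mathcal G(x_t)+2hE_t+\tfrac32Lh^2.$$
Therefore $\mathbb E\mathcal G(\bar x)\le\Delta/(hT)+7Lh/2\le\epsilon$. The SFO counts are unchanged. ∎

**Proof of Theorem 3.** It suffices to prove the conclusion of Lemma 3 for the new estimator. Let $x_0$ be the point of the last exact pass, $A_i=\nabla f_i(y^{i-1}(x_0))$ and $r=\|x_t-x_0\|$. The choice of $\tau$ gives $L^2r^2\le Lh/4$.

Each sampled term has conditional second moment at most $L^2h^2$. The conditional means telescope, so $\|v_t-\bar v_t\|_{L^2}\le Lh\sqrt{\tau/B}=Lh/2$, where
$$\bar v_t=\nabla F(x_0)+\sum_iP_{i-1}^\top\big[\nabla f_i(\hat y_t^{i-1})-A_i\big]^\top\lambda^i(x_0).$$
On the other hand, changing one Jacobian factor at a time gives the identity
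$$\nabla F(x_t)=\nabla F(x_0)+\sum_iP_{i-1}^\top\big[\nabla f_i(y^{i-1}(x_t))-A_i\big]^\top\lambda^i(x_t).$$
We have $\|\lambda^i(x_t)-\lambda^i(x_0)\|\le Lr$ and $\|y^i(x_t)-\hat y_t^i\|\le Lr^2/2$. Hence $\|\bar v_t-\nabla F(x_t)\|\le\frac32L^2r^2\le Lh/2$, as required. The number of calls is at most $N\lceil T/\tau\rceil+8\tau T$. ∎

## B Proof of the Lower Bounds (Theorems 4, 5 and 6)

Auxiliary notation in this section is independent of Appendix A.

### B.1 The Hard Function

Let $\phi(v)=\sqrt{1+\|v\|^2}$ and $\rho(v)=\nabla\phi(v)=v/\phi(v)$. With $\omega=1/\phi(v)$, we have $\nabla\rho=\omega(I-\rho\rho^\top)$ and $\|\rho\|^2=1-\omega^2$. Fix $R\ge8000$ and two smooth scalar functions:

- $\gamma$ is non-decreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[3/4,\infty)$.
- $\sigma$ equals $0$ on $(-\infty,0]$ and satisfies $0\le\sigma'\le4$ and $|\sigma''|\le C$. Moreover, $\sigma'=4$ on $[1/4,R]$ and $\sigma'=0$ on $[R+1,\infty)$.

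For stages $s=1,\dots,S$, take unit vectors $\theta_s\in\mathbb R^d$ and linear isometries $U_s:\mathbb R^d\to\mathbb R^{d'}$. The *keys* are $k_s=U_s\theta_s$. For $z_s\in\mathbb R^d$ and $q_s,r_s\in\mathbb R^{d'}$, define
$$a_s=\langle\theta_s,\rho(z_s)\rangle,\qquad b_s=\langle k_s,\rho(q_s)\rangle,\qquad c_s=\phi(z_s)\big(a_s-\tfrac12\big),\qquad b_0=1,$$
$$H(z,q,r)=\sum_{s=1}^S\Big[\phi(z_s)+\phi(q_s)-4\gamma(b_{s-1})(1+a_s)-\sigma(c_s)-8\langle\rho(r_s),\rho(q_s)\rangle\Big].$$
For $x=(z,q)$, let $\Phi(x)=H(z,q,Uz/R)$, where $Uz=(U_sz_s)_s$.

**Lemma 4.** *For an absolute constant $C_1\ge1$, the following hold.*

1. *$H$ is $C_1$-smooth and $C_1\sqrt S$-Lipschitz, and $\Phi(0)-\inf\Phi\le5RS$.*
2. *If $b_S\le3/4$, then $\|\nabla\Phi(x)\|>10^{-3}$.*
3. *$\langle\nabla\Phi(x),x\rangle\ge-C_1R\sqrt S\,\|\nabla\Phi(x)\|$ for all $x$.*

*Proof.* (1) Each summand has first and second derivatives bounded by absolute constants, and each block of variables occurs in at most two summands. Each summand is at most $2$ at the origin and at least $2-(4R+20)$ everywhere.

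(2) We begin with an elementary fact. Let $e$ be a unit vector, $\mu\ge4$ and $\mu'\ge0$. Write $\rho=\rho(v)$ and $a=\langle e,\rho\rangle$. Then
$$a\le\tfrac34\quad\Longrightarrow\quad\big\|\rho-\mu\nabla\rho(v)e-\mu'(e-\rho/2)\big\|\ge\tfrac1{20}.\tag{13}$$
Indeed, the inner product of this vector with $\rho-e$ equals
$$(1-a-\omega^2)+\mu\omega(1-a^2-a\omega^2)+\mu'\big(1-\tfrac32a+\tfrac12\|\rho\|^2\big).$$
Since $a^2\le\|\rho\|^2=1-\omega^2$, the second term is at least $\mu\omega^3(1-a)$, and the third is at least $\mu'(1-a)(1-a/2)\ge0$. The total is at least $\frac14-\omega^2+\omega^3\ge\frac14-\frac4{27}>\frac1{10}$. As $\|\rho-e\|\le2$, (13) follows.

Suppose now that $\|\nabla\Phi(x)\|\le\delta:=10^{-3}$. We show by induction that $b_s>3/4$ for every $s$. Assume $b_{s-1}>3/4$. The term containing $r_s$ contributes at most $8/R\le\delta$ to $\nabla_{z_s}\Phi$. Hence
$$g=\rho(z_s)-4\nabla\rho(z_s)\theta_s-\sigma'(c_s)\big(\theta_s-\rho(z_s)/2\big)$$
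has norm at most $2\delta$. By (13), $a_s>3/4$, and thus $c_s\ge1/4$. If $c_s\le R$, then $\langle g,\theta_s\rangle\le1-2=-1$, which is impossible. Therefore $\|z_s\|\ge c_s>R$.

The part of $g$ orthogonal to $\theta_s$ equals the corresponding part of $\rho(z_s)$ times $1+4a_s/\phi(z_s)+\sigma'(c_s)/2\ge1$. Consequently $\|\rho(z_s)-a_s\theta_s\|\le2\delta$.

Since $\|z_s\|>R$, we have $\rho(z_s/R)=t\rho(z_s)$ for some $t\in[1/\sqrt2,1]$. Thus $\rho(U_sz_s/R)$ is within $2\delta$ of $ta_sk_s$, and $ta_s\ge1/2$. Because $\gamma'\ge0$ and $1+a_{s+1}\ge0$ when $s<S$, it follows that $\nabla_{q_s}\Phi$ is within $16\delta$ of
$$\rho(q_s)-\mu\nabla\rho(q_s)k_s\qquad\text{for some }\mu\ge4.$$
This vector has norm at most $17\delta<1/20$. By (13), $b_s>3/4$.

(3) We use three facts: $\langle\rho(v),v\rangle\ge\|v\|-1$; $\|\nabla\rho(v)v\|\le1$; and $\langle\nabla c_s,z_s\rangle\le c_s+1/2$. Since $\sigma'$ vanishes beyond $R+1$, each block $v\in\{z_s,q_s\}$ satisfies $\langle\nabla_v\Phi,v\rangle\ge\|v\|-CR$.

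This inner product is non-negative when $\|v\|\ge CR$. Otherwise it is at least $-CR\|\nabla_v\Phi\|$. Sum over the $2S$ blocks and apply Cauchy–Schwarz. ∎

### B.2 Realization as a Composition

Let $K'=\lfloor K/2\rfloor$, $N'=K'n$ and $\nu^2=\min\{n,\chi^2\}/K$. Take orthogonal $d\times d$ matrices $G_{s,ij}$ for $s\le S$, $i\le K'$ and $j\le n$. We first define unnormalized levels $\tilde f_i$.

*Linear levels.* Each level $i\le K'$ keeps its input and appends $n$ new slots. Component $(i,j)$ writes $(\nu G_{s,ij}z_s)_s$ in slot $j$ and zeros in the other new slots. The squared Lipschitz constant of a component is at most $1+\nu^2\le\kappa^2(1+1/K)$. That of the averaged level is at most $1+\nu^2/n\le1+1/K$. After these levels, the state is $(z,q,Uz/m_*)$ up to the order of coordinates, where
$$U_sv=\frac1{\sqrt{N'}}(G_{s,ij}v)_{ij},\qquad m_*=m\sqrt{K/K'}\in[m,2m].$$

*Nonlinear levels.* Put $R_0=\max\{8000,C_1\}$ and $R=R_0m_*$. Define
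$$\alpha=\frac L{12C_1},\qquad\beta=\frac{192000\,\epsilon}\alpha,\qquad S=\Big\lfloor\frac\Delta{5R\alpha\beta^2}\Big\rfloor,\qquad\tilde H(z,q,r)=\alpha\beta^2H\Big(\frac z\beta,\frac q\beta,\frac r{R_0\beta}\Big).$$
By (6), $S\ge2$ and $S=\Theta(L\Delta/(m\epsilon^2))$. The function $\tilde H$ is $(L/12)$-smooth. Since $L\Delta\le m$, its Lipschitz constant is at most
$$\alpha\beta C_1\sqrt S\le\sqrt{C_1L\Delta/(60R)}\le1/2.$$
Each level $i>K'$ keeps $(z,q,r)$ and adds $\tilde H(z,q,r)/(K-K')$ to a scalar accumulator that starts at zero. The last level outputs only the accumulator. All $n$ components of such a level coincide. They are $(1+1/K)$-Lipschitz, and their Jacobians are $L/(6K)$-Lipschitz.

*Normalization.* Let $\pi_i=(1+1/K)^i\le6$ and $f_{ij}(u)=\tilde f_{ij}(\pi_{i-1}u)/\pi_i$. Each level is now $1$-Lipschitz, and each component is $\kappa$-Lipschitz with an $(L/K)$-Lipschitz Jacobian. Moreover,
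$$F(x)=\frac{\alpha\beta^2}{\pi_K}\Phi(x/\beta).$$
By Lemma 4(1), the instance is admissible.

**Lemma 5.** *If $x\in\mathcal X$ and $b_S\le3/4$ at $x/\beta$, then $\mathcal F(x)\ge8\epsilon D$ and $\mathcal G(x)\ge4\epsilon$.*

*Proof.* Let $g=\nabla F(x)$. Lemma 4(2) gives $\|g\|\ge32\epsilon$. We have $R^2S\beta^2=\mathcal O(m\Delta/L)$, so (6) implies $C_1R\sqrt S\beta\le D/4$. It also implies $LD\ge32\epsilon$. By Lemma 4(3),
$$\mathcal F(x)=\langle g,x\rangle+\tfrac D2\|g\|\ge\tfrac D4\|g\|\ge8\epsilon D.$$
Let $x^+=\Pi_{\mathcal X}(x-g/L)$. The optimality condition for the projection gives $\langle g,x^+-v\rangle\le D\,\mathcal G(x)$ for all $v\in\mathcal X$. Hence $\mathcal F(x)\le\mathcal G(x)(\|g\|/L+D)$, and so $\mathcal G(x)\ge\min\{\|g\|,LD\}/8\ge4\epsilon$. ∎

### B.3 Proof of Theorems 4 and 5

Draw all $\theta_s$ uniformly from the sphere and all $G_{s,ij}$ from Haar measure on $O(d)$, independently. The width is at most $4SN'd$, so we take $d=\lfloor W/(4SN')\rfloor$.

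Let $Q=\lceil N'/16\rceil$, and consider an algorithm that makes $SQ-1$ calls. Note that $SQ-1=\Omega((N/m)L\Delta\epsilon^{-2})$. Treat the output as one more call to a nonlinear level, and split the calls into $S$ phases of length $Q$.

**A simulated oracle.** Let $H_s$ be $H$ with the $\gamma$- and $\sigma$-terms of all summands after the $s$-th removed. It depends only on $\theta_1,\dots,\theta_s$ and $k_1,\dots,k_{s-1}$. In phase $s$, the simulated oracle answers calls to linear levels truthfully, and answers calls to nonlinear levels using $H_s$.

After undoing the known scalings, a call to a nonlinear level specifies a point $(z,q)$. Such a call in phase $s$ is *good* if
$$a_{s'}<\tfrac12\ \text{ for all }s'>s,\qquad b_{s'}<\tfrac12\ \text{ for all }s'\ge s.$$
Near a good point, $H=H_s$. So if all such calls in the simulated run are good, the real run coincides with it, and its output has $b_S<1/2$.

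It suffices to show that this event has probability at least $1/2$. Averaging then gives a fixed instance with the same property, and Lemma 5 shows that the algorithm fails on it. From now on we consider only the simulated run, and fix one call in phase $s$.

**Future stages.** For $s'>s$, the vector $\theta_{s'}$ is independent of the pair consisting of this call and all the matrices. Since $b_{s'}=\langle\theta_{s'},U_{s'}^\top\rho(q_{s'})\rangle$, both $\mathbb Ea_{s'}^2$ and $\mathbb Eb_{s'}^2$ are at most $1/d$. The conditions with $s'>s$ thus fail with total probability at most $8S/d$.

**The current stage.** Let $I$ be the set of linear components called earlier in phase $s$, so that $|I|<N'/16$. For $(i,j)\notin I$, let $\psi_{ij}$ be block $(i,j)$ of $q_s$, normalized to unit length. Set $\psi_{ij}=0$ if this block vanishes, if $(i,j)\in I$, or if the call goes to a linear level. For a call to a nonlinear level, Cauchy–Schwarz gives
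$$b_s\le\sqrt{\frac{|I|}{N'}}+\Big(\frac1{N'}\sum_{ij}\langle G_{s,ij}\theta_s,\psi_{ij}\rangle^2\Big)^{1/2}.$$
The first term is less than $1/4$. Suppose that
$$\mathbb E\,|\langle G_{s,ij}\theta_s,\psi_{ij}\rangle|\le\eta\qquad\text{for all }(i,j).\tag{14}$$
The inner products are at most $1$ in absolute value, so Markov's inequality gives $\Pr(b_s\ge1/2)\le16\eta$. By a union bound, some call fails to be good with probability at most
$$SQ\,(8S/d+16\eta).\tag{15}$$
It remains to prove (14) with small $\eta$ in each model. Write $G=G_{s,ij}$, $\theta=\theta_s$ and $\psi=\psi_{ij}$.

**Product oracle (Theorem 4).** We use the following standard property of independent Haar matrices under adaptively chosen products. The *explored space* $V$ of a matrix $G$ is the span of the inputs $v$ of the products $Gv$ and the outputs of the products $G^\top w$. Given all products observed so far, the matrices remain independent. Each $G$ is known on $V$ and is a uniformly random isometry from $V^\perp$ onto $(GV)^\perp$.

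This follows by induction on the products. A new product either is already determined, or reveals one column or row of the remaining isometry in suitable bases. Conditioned on that column or row, the rest is again uniform.

Now condition on the seed, on $\theta_1,\dots,\theta_s$, and on all products taken before our call, including those that form $k_1,\dots,k_{s-1}$. These data determine $\psi$. Each call uses at most three products with $G$, so $\dim V\le J:=3SQ$.

If $\psi\ne0$, then $V$ equals the explored space $V_0$ at the start of phase $s$, which is independent of $\theta$. The part of $\theta$ in $V^\perp$ is mapped to a uniformly random direction in a space of dimension at least $d-J$. Therefore
$$\mathbb E|\langle G\theta,\psi\rangle|\le\mathbb E\|\Pi_{V_0}\theta\|+\frac1{\sqrt{d-J}}\le\sqrt{\frac Jd}+\frac1{\sqrt{d-J}}.$$
For large $d$, (15) is at most $1/2$. This proves Theorem 4. ∎

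**Limited memory (Theorem 5).** Condition on the seed and on all hidden vectors and matrices except $\theta$ and $G$. The memory state $Z$ at the start of phase $s$ is then a function of $G$ alone.

During phase $s$, the simulated answers do not involve $G$ until component $(i,j)$ is called, and after such a call $\psi=0$. Hence $\psi=\psi_Z(\theta)$ for a family of at most $2^M$ fixed maps $\psi_\zeta$ into the unit ball, indexed by the possible states $\zeta$. Define
$$\Psi_\zeta(G)=\mathbb E_\theta\,|\langle G\theta,\psi_\zeta(\theta)\rangle|.$$
Since $\theta$ is independent of $G$,
$$\mathbb E|\langle G\theta,\psi\rangle|=\mathbb E\,\Psi_Z(G)\le\mathbb E\max_\zeta\Psi_\zeta(G).$$

On either connected component of $O(d)$, the vector $G\theta$ is uniform on the sphere for fixed $\theta$. So $\Psi_\zeta$ has mean at most $1/\sqrt d$ there. In the Frobenius norm, it also satisfies
$$|\Psi_\zeta(G)-\Psi_\zeta(G')|\le\mathbb E_\theta\|(G-G')\theta\|\le\|G-G'\|_F/\sqrt d.$$
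On either component, a function that is $\Lambda$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $\exp(-(d-2)t^2/(24\Lambda^2))$ (Meckes, 2019, Theorem 5.17). Thus
$$\Pr\Big(\max_\zeta\Psi_\zeta(G)>d^{-1/2}+t\Big)\le2^Me^{-d(d-2)t^2/24}.$$
Integrating gives (14) with $\eta=d^{-1/2}+C\sqrt{M+1}/d$. So (15) is at most $1/2$ when $d$ is large and $M\le cd^2/(SQ)^2$. Since $d=\lfloor W/(4SN')\rfloor$, this covers all $M\le c'W^2$ for a suitable $c'>0$, which proves Theorem 5. ∎

### B.4 Proof of Theorem 6

We change the linear levels, and make all components of each level identical. Take independent Haar matrices $G_{s,i}$ for $i\le K'$. Level $1$ appends $r_s=G_{s,1}z_s$, and each level $2\le i\le K'$ replaces $r_s$ by $G_{s,i}r_s$. Thus $U_s=G_{s,K'}\cdots G_{s,1}$ and $m_*=1$.

The first level is $\sqrt2$-Lipschitz, so we normalize with $\pi_0=1$ and $\pi_i=\sqrt2(1+1/K)^i\le6$ for $i\ge1$. The rest of Section B.2 applies with $m=1$.

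Let each phase consist of $K'$ rounds, and count the output as the last round. Use the same simulated oracle. Future stages are handled as before, so we only need to show that, with probability tending to one as $d\to\infty$, all calls in phase $s$ have $b_s<1/2$.

Put $\theta^0=\theta_s$ and $\theta^i=G_{s,i}\theta^{i-1}$, so that $\theta^{K'}=k_s$. For $i\le K'$, let $V_i$ be the explored space of $G_{s,i}$ just before round $i$ of the phase. Let $V_{K'+1}$ be the span of the blocks $q_s$ of all calls to nonlinear levels in the phase. All these spaces have dimension at most $J:=3PSK'$. Since $V_1$ is independent of $\theta^0$,
$$\mathbb E\|\Pi_{V_1}\theta^0\|\le\sqrt{J/d}.$$

For the analysis, answer the calls of each round in decreasing order of levels. In round $i$, reveal the extra product $\theta^i=G_{s,i}\theta^{i-1}$ just before answering the calls to level $i$. This does not alter the run.

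At that moment, $\theta^{i-1}$ and $V_{i+1}$ are already determined, while $G_{s,i}$ has been explored only on $V_i$. The conditioning property of Section B.3 gives
$$\mathbb E\|\Pi_{V_{i+1}}\theta^i\|\le\mathbb E\|\Pi_{V_i}\theta^{i-1}\|+\sqrt{J/(d-J)}.$$
Hence $\mathbb E\|\Pi_{V_{K'+1}}k_s\|\le(K'+1)\sqrt{J/(d-J)}$, which tends to $0$.

Every call to a nonlinear level in the phase has $b_s\le\|\Pi_{V_{K'+1}}k_s\|$. By Markov's inequality and a union bound over the phases, all such calls are good with probability at least $1/2$ for large $d$. Lemma 5 then shows that $SK'-1=\Omega(KL\Delta\epsilon^{-2})$ rounds do not suffice. ∎
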